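# Local Likelihood Estimation of Truncated Regression: A Short Proof of Asymptotic Normality for Bounded Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the limit theorem of Park, Simar and Zelenyuk for local polynomial likelihood estimators of a truncated regression function, its shape function and their derivatives. It rests on one exact identity, one elementary law of large numbers and Lyapunov's theorem. We work under their smoothness, moment and identification conditions, with two amendments. The bandwidth must satisfy $nh^d\to\infty$, and the rescaled estimator must be bounded in probability. Examples show that the printed theorem is false without either amendment, and the boundedness is also necessary for its conclusion. We correct a bias term in the constant shape case as well.

**Key words:** Truncated Regression, Local Likelihood, Asymptotic Normality.

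**JEL Classification:** C14, C24

## 1 Introduction

This paper concerns regression for a response that cannot fall below a known bound, such as an efficiency score. Park, Simar and Zelenyuk (2006), hereafter PSZ, fit local polynomials to the regression function and to the shape parameter of the error, using the local likelihood method of Tibshirani and Hastie (1987). Their main result, Theorem 3.2, gives normal limits with explicit biases for the fitted coefficients. It allows $d$ covariates, two different polynomial degrees and a log-likelihood that is not concave.

Under concavity such results go back to Fan *et al.* (1995). For multiparameter models see Aerts and Claeskens (1997) and Carroll *et al.* (1998). PSZ outline a proof along the lines of Kumbhakar *et al.* (2007). It calls for uniform convergence rates for the score and the Hessian, approximations to their expectations, an expansion around the Taylor polynomial, and further expansions of the mean and variance of an uncentred score.

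The simplest argument known to us for a result of this kind without concavity is that of Kristensen and Lee (2019). They treat time-varying parameters, with one polynomial degree, a symmetric Lipschitz kernel and a compact parameter space. They rescale the coefficients, use a uniform law of large numbers without a rate, and centre the score at the true curve. We do the same. They still expand twice, first around the Taylor polynomial and then again to extract the bias, and they find the limits of the Hessian and of the bias separately.

We shorten the argument in three ways. First, we linearize only once, exactly, from the true curve to the fitted polynomial. The Hessian and the bias then become columns of a single local average. Second, we treat the bandwidth as one more coordinate of the parameter. The limit of that average is then its value at bandwidth zero, and there is no stochastic remainder to bound. Third, Scheffé's lemma supplies the continuity in the covariate that this requires, so one assumption of PSZ can be dropped. The tools themselves are classical. The covering argument is that of Jennrich (1969), and the integrated Hessian is used in parametric theory by Ferguson (1996).

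The theorem cannot be proved exactly as printed, because in that form it is false. The printed condition $nh\to\infty$ has to read $nh^d\to\infty$. Moreover, an unrestricted maximizer may be inconsistent or may not exist. The outline in PSZ tacitly excludes this when it passes from convergence on compact sets to consistency. With the bandwidth condition corrected and their other conditions in force, we prove their conclusion for every solution of the likelihood equations whose rescaled coefficients are bounded in probability. Such solutions exist, and no other solution satisfies the conclusion. Our comments on printed statements refer to the 2006 discussion paper, which we have not compared with the journal version.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexamples, which play no part in the proofs. Section 5 concludes, and Section 6 contains the conditions and the proofs.

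## 2 Local Polynomial Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., where $X_i\in\mathbb R^d$ has density $g$. Write $\eta=(f,\tau)^T$ for the regression and shape functions. Given $X=z$, the response has density $\varphi_z=\varphi(\cdot,\eta(z))$ on $[c,\infty)$, where

$$\varphi(y,\xi)=\frac{g_\varepsilon(y-\nu,\omega)}{1-G(c-\nu,\omega)},\qquad \xi=(\nu,\omega)^T\in\mathbb R^2 .$$

Here $G(\cdot,\omega)$ is a known distribution function with density $g_\varepsilon(\cdot,\omega)$. Put

$$\ell=\log\varphi,\qquad s=\nabla_\xi\ell,\qquad J=-\nabla_\xi^2\ell .$$

Fix a point $x$, a kernel $K$ and a bandwidth $h=h_n$, and let $U_i=(X_i-x)/h$. For a function $F(u,y)$ define the local average and its population counterpart by

$$\langle F\rangle_n=\frac1{nh^d}\sum_{i=1}^nK(U_i)F(U_i,Y_i),\qquad 
\langle F\rangle=g(x)\iint K(u)F(u,y)\varphi_x(y)\,dy\,du .$$

Let $u^{(j)}$ be the column of monomials $u^k$ of degree $|k|=j$, and let $z_p(u)$ stack $u^{(0)},\dots,u^{(p)}$. For fits of degree $p$ to $f$ and degree $q$ to $\tau$, set

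$$Z=Z(u)=\begin{bmatrix}z_p(u)&0\\0&z_q(u)\end{bmatrix}.$$

The local log-likelihood is $L_n(\beta)=\langle\ell(y,Z^T\beta)\rangle_n$, and the likelihood equations are

$$\langle Z\,s(y,Z^T\beta)\rangle_n=0. \tag{2.1}$$

By a *solution* we mean a sequence of random vectors $\hat\beta$ satisfying (2.1) with probability tending to one. Any unrestricted maximizer of $L_n$ is a solution.

This is the criterion of PSZ with each coefficient of degree $j$ multiplied by $h^j$. Thus $\hat\beta$ consists of the blocks $h^j\hat\theta^{(j)}$, $j\le p$, followed by the blocks $h^j\hat\tau^{(j)}$, $j\le q$. The vectors $\hat\theta^{(j)}$ and $\hat\tau^{(j)}$ estimate

$$\theta^{(j)}=\big(\nabla^kf(x)/k!\big)_{|k|=j},\qquad \tau^{(j)}=\big(\nabla^k\tau(x)/k!\big)_{|k|=j}.$$

Let $\beta_h$ have the blocks $h^j\theta^{(j)}$ and $h^j\tau^{(j)}$. Then $Z(u)^T\beta_h$ is the Taylor approximation to $\eta(x+hu)$. At $h=0$ we have $Z(u)^T\beta_0=\eta(x)$ for all $u$.

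## 3 Theoretical Properties

Define

$$\rho=\begin{bmatrix}\rho_{20}&\rho_{11}\\ \rho_{11}&\rho_{02}\end{bmatrix}=E[J(Y,\eta(x))\mid X=x],\qquad v(z)=E[(ss^T)(Y,\eta(z))\mid X=z],$$

$$D=\int KZ\rho Z^Tdu,\qquad V=\int K^2Zv(x)Z^Tdu,\qquad \Sigma=D^{-1}VD^{-1}/g(x).$$

These are the matrices $D(x)$ and $V(x)$ of PSZ. The leading Taylor remainders are

$$f_{p+1}(u)=\theta^{(p+1)T}u^{(p+1)},\qquad \tau_{q+1}(u)=\tau^{(q+1)T}u^{(q+1)}.$$

Conditions (C1)–(C6) are listed in Section 6.1. The last of them requires $nh^d\to\infty$ and $nh^{d+2\kappa}=O(1)$, where $\kappa$ is specified in each theorem.

### 3.1 Constant Shape Parameter Case

**Theorem 3.1.** *Let $\tau$ be constant and $q=0$, and assume (C1)–(C6) with $\kappa=p+1$. Every solution with $\hat\beta=O_p(1)$ satisfies*

$$\sqrt{nh^d}\left(\hat\beta-\beta_h-h^{p+1}\begin{bmatrix}w\\0\end{bmatrix}\right)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad 
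w=\Big(\int Kz_pz_p^Tdu\Big)^{-1}\int Kz_pf_{p+1}\,du .$$

This agrees with Theorem 3.1 of PSZ except for the bias of the estimator of $f(x)$ itself. The coefficient of $h^{p+1}$ printed there exceeds the correct one by

$$\frac{\rho_{11}^2}{\det\rho}\cdot\frac{\int Kf_{p+1}\,du}{\int K\,du}. \tag{3.1}$$

The discrepancy comes from a term that is omitted there but present in their Theorem 3.2; see Section 6.3.

### 3.2 Functional Shape Parameter Case

Put

$$R_h(u)=\begin{bmatrix}h^{p+1}f_{p+1}(u)\\ h^{q+1}\tau_{q+1}(u)\end{bmatrix},\qquad b_h=D^{-1}\int KZ\rho R_h\,du .$$

**Theorem 3.2.** *Assume (C1)–(C6) with $\kappa=\min(p,q)+1$. Every solution with $\hat\beta=O_p(1)$ satisfies*

$$\sqrt{nh^d}\,\big(\hat\beta-\beta_h-b_h\big)\xrightarrow{d}\mathcal N(0,\Sigma). \tag{3.2}$$

*Conversely, if (3.2) holds, even for each block separately, then $\hat\beta=O_p(1)$.*

To recover the form used by PSZ, write $N_j^{(p)}=\int Kz_p\,u^{(j)T}du$. Multiplying out gives

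$$b_h=D^{-1}\begin{bmatrix}\rho_{20}N_{p+1}^{(p)}\\ \rho_{11}N_{p+1}^{(q)}\end{bmatrix}\theta^{(p+1)}h^{p+1}
+D^{-1}\begin{bmatrix}\rho_{11}N_{q+1}^{(p)}\\ \rho_{02}N_{q+1}^{(q)}\end{bmatrix}\tau^{(q+1)}h^{q+1}. \tag{3.3}$$

The coefficient of $h^{p+1}$ stacks their $B_{1,f}$ and $B_{1,\tau}$, and that of $h^{q+1}$ stacks $B_{2,f}$ and $B_{2,\tau}$. If $\mathcal U^T$ selects the block $h^j\hat\theta^{(j)}$ of $\hat\beta$, then (3.2) yields

$$\sqrt{nh^{2j+d}}\,\big(\hat\theta^{(j)}-\theta^{(j)}-h^{-j}\mathcal U^Tb_h\big)\xrightarrow{d}\mathcal N(0,\mathcal U^T\Sigma\,\mathcal U),$$

and likewise for $\hat\tau^{(j)}$. These are the assertions of their Theorem 3.2. The additional terms $o(h^{p-j+1}+h^{q-j+1})$ displayed there vanish after normalization, by (C6).

The next result supplies bounded solutions. It is not used in proving the theorems.

**Proposition 3.3.** *Assume the conditions of either theorem, and let $\mathcal B$ be a compact set with $\beta_0$ in its interior. Every measurable maximizer of $L_n$ over $\mathcal B$ is a solution and converges to $\beta_0$ in probability.*

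## 4 Counterexamples

In all three examples $X$ and $K$ are uniform on $[-1,1]^d$, $x=0$, $f\equiv c$ and $\tau\equiv0$. The conditional law of $Y$ therefore does not depend on $X$. It belongs to a minimal two-parameter exponential family, whose natural parameter is a smooth function of $\xi$ with nonsingular Jacobian at the true value. Hence $\rho=v(x)$ is positive definite. On compact sets of $\xi$, both $s$ and $J$ are $O(1+y^2)$, and $Y$ has all moments. Among the conditions of PSZ, only the bandwidth condition and the identification condition (C1) remain to be checked.

### 4.1 Example 1. An Inconsistent Global Maximizer

Take $d=1$, $h=n^{-1/2}$ and $p=q=0$. Let

$$g_\varepsilon(\varepsilon,\omega)\propto\exp(-a\varepsilon-e^{-\varepsilon}),\qquad a=a(\omega)=1-\omega e^{-\omega}.$$

Then $S=e^{c-Y}$ has density proportional to $t^{a-1}e^{-\lambda t}$ on $(0,1]$, where $\lambda=e^{\nu-c}$. The log-likelihood is strictly concave in $(a,\lambda)$, and the true value is $(1,1)$.

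If $\omega\ne1$, then $a'(\omega)\neq0$. A critical point of the expected log-likelihood must then have $(a,\lambda)=(1,1)$, that is, $\xi=(c,0)^T$. If $\omega=1$, the derivative in $\nu$ is $\lambda(E_{a,\lambda}S-E_{1,1}S)$. It is negative, because

$$E_{a,\lambda}S\le E_{a,0}S=\frac{e-1}{2e-1}<\frac{e-2}{e-1}=E_{1,1}S .$$

Thus (C1) holds.

Let $(\hat\nu,\hat\omega)$ be a solution from Proposition 3.3. By concavity in $(a,\lambda)$, it is a global maximizer with probability tending to one. Theorem 3.2 gives $P(0<\hat\omega<1)\to1/2$. On this event there is an $\omega^*>1$ with $a(\omega^*)=a(\hat\omega)$. Replacing $\hat\omega$ by $\omega^*$ there produces a global maximizer that is inconsistent.

### 4.2 Example 2. No Global Maximizer

Take $d=1$, $h=n^{-1/2}$, $p=0$ and $q=1$. Let the untruncated error be centred normal with standard deviation $\sigma(\omega)=1/(1+e^{-\omega})$.

For fixed $\nu$, the expected log-likelihood is strictly concave in $\sigma^{-2}$. Its derivative in $\omega$, say $\psi(\omega)$, therefore either has no zero or has a single zero $\omega^*$ at which it changes sign. At a root of the equation in (C1), the fitted line $\omega(u)$ satisfies $\int K(u)\psi(\omega(u))P(u)\,du=0$ for all affine $P$. Taking $P=1$ shows that $\omega^*$ exists. Taking $P=\omega(u)-\omega^*$ gives $\omega(u)\equiv\omega^*$. So $(\nu,\omega^*)$ is a critical point of the expected log-likelihood. By strict concavity in $(\nu\sigma^{-2},\sigma^{-2})$ it is the true value, and (C1) holds.

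With probability tending to one, at least two distinct $U_i$ lie in $[-1,1]$. Choose $u_0$ between the two smallest, and let $\nu$ be the response at the smallest. Put $\omega(u)=\gamma(u-u_0)$ and let $\gamma\to\infty$. The term of $L_n$ at the smallest point tends to $+\infty$, while the others converge. Hence $\sup L_n=\infty$. This is the degeneracy familiar from normal mixtures (Kiefer and Wolfowitz, 1956).

### 4.3 Example 3. An Empty Window

Use the model of Example 1 with $d=2$ and $h=n^{-2/3}$. The printed bandwidth condition holds, but $nh^2\to0$. With probability tending to one the window contains no observation, so $L_n\equiv0$ and $\hat\beta=0$ is a bounded maximizer. For it, the left side of (3.2) tends to zero, although $\Sigma$ is positive definite.

## 5 Concluding Remarks

Under (C1)–(C6), a solution of the local likelihood equations has the normal limit (3.2) exactly when it is bounded in probability. The proof uses the truncated model only through the fact that $\varphi(\cdot,\xi)$ is a smooth family of positive densities on a fixed set. It therefore also applies to truncation at both ends under the same conditions. We have not addressed the root-$n$ rate of the two-step estimator of a constant shape parameter, which PSZ mention outside their theorems.

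## 6 Regularity Conditions and Proof of Theorems

### 6.1 Regularity Conditions

**(C1)** $Q(\beta)=\langle Z\,s(y,Z^T\beta)\rangle$ vanishes only at $\beta=\beta_0$.

**(C2)** For each $y\ge c$, $\ell(y,\cdot)$ is twice continuously differentiable on $\mathbb R^2$. On each compact set of $\xi$ there are bounds $|s(y,\xi)|\le\Lambda_1(y)$ and $|J(y,\xi)|\le\Lambda_2(y)$ such that, for some $\delta>0$, $\int(\Lambda_1^{2+\delta}+\Lambda_2^2)\varphi_z\,dy$ is bounded for $z$ in a neighbourhood of $x$.

**(C3)** $g(x)>0$, $\rho$ is positive definite, and $g$ and $v$ are continuous at $x$.

**(C4)** $K$ is bounded, nonnegative and zero outside $[-1,1]^d$, and $\int K>0$.

**(C5)** Near $x$, the functions $f$ and $\tau$ have partial derivatives up to orders $p+1$ and $q+1$ respectively, and these are continuous at $x$.

**(C6)** $h\to0$, $nh^d\to\infty$ and $nh^{d+2\kappa}=O(1)$.

Conditions (C1)–(C5) follow from (B1) and (B3)–(B8) of PSZ, or from the corresponding (A) conditions in the constant case. In particular, $\int K>0$ is forced by (B1). Condition (C6) is their (B9) or (A9), with $nh^d$ in place of $nh$. Their (B2) is not needed.

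The matrix $D$ is positive definite by (C3) and (C4), since a nonzero polynomial vanishes only on a null set.

### 6.2 Proof of Theorem 3.2

Throughout, $u$ ranges over $[-1,1]^d$.

**Lemma 6.1.** *Assume (C2)–(C6), and let $T$ be a compact subset of a Euclidean space. Let $F_t(u,y)$ be measurable in $(u,y)$ and continuous in $t\in T$. Suppose that $|F_t(u,y)|\le\Lambda(y)$, where $\int\Lambda^2\varphi_z\,dy$ is bounded in a neighbourhood of $x$. Then $\langle F_t\rangle$ is continuous in $t$, and*

$$\sup_{t\in T}\big|\langle F_t\rangle_n-\langle F_t\rangle\big|\xrightarrow{p}0 .$$

*Proof.* Continuity follows from dominated convergence. As $z\to x$, the densities $\varphi_z$ converge pointwise to $\varphi_x$, and hence in $L^1$ by Scheffé's lemma. By the Cauchy–Schwarz inequality,

$$\Big(\int\Lambda\,|\varphi_z-\varphi_x|\Big)^2\le\int\Lambda^2(\varphi_z+\varphi_x)\int|\varphi_z-\varphi_x|\to0 .$$

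So for a single function $F$ with $|F|\le2\Lambda$,

$$E\langle F\rangle_n=\iint K(u)F(u,y)\,g(x+hu)\,\varphi_{x+hu}(y)\,dy\,du\to\langle F\rangle .$$

The same change of variables shows that the variance is $O(1/(nh^d))$. Hence $\langle F\rangle_n\xrightarrow{p}\langle F\rangle$.

Now let $\Delta_\epsilon=\sup_{|t-t'|<\epsilon}|F_t-F_{t'}|\le2\Lambda$, which is measurable because $T$ is separable. Cover $T$ by finitely many open $\epsilon$-balls with centres $t_k\in T$. Since $K\ge0$, the supremum in the lemma is at most

$$\max_k\big|\langle F_{t_k}\rangle_n-\langle F_{t_k}\rangle\big|+\langle\Delta_\epsilon\rangle_n+\langle\Delta_\epsilon\rangle\xrightarrow{p}2\langle\Delta_\epsilon\rangle .$$

This limit tends to zero with $\epsilon$, by uniform continuity in $t$ and dominated convergence. ∎

**Step 1. Consistency.** Apply the lemma to $F_\beta=Zs(y,Z^T\beta)$ on a closed ball $T$. By (2.1), $Q(\hat\beta)\,I(\hat\beta\in T)\xrightarrow{p}0$. The function $Q$ is continuous and vanishes only at $\beta_0$, so $P(\hat\beta\in T,\ |\hat\beta-\beta_0|\ge\epsilon)\to0$ for every $\epsilon>0$. Since $\hat\beta=O_p(1)$ and $T$ is arbitrary, $\hat\beta\xrightarrow{p}\beta_0$.

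**Step 2. The identity.** Define $r_h$ and $\bar J_{\beta,h}$ by

$$\eta(x+hu)=Z(u)^T\beta_h+h^\kappa r_h(u),$$

$$\bar J_{\beta,h}(u,y)=\int_0^1J\big(y,\,(1-\alpha)\,\eta(x+hu)+\alpha Z(u)^T\beta\big)\,d\alpha .$$

By Taylor's theorem, $r_h-h^{-\kappa}R_h\to0$ uniformly in $u$, and $h^{-\kappa}R_h(u)$ is a polynomial in $(u,h)$. So, for some $h_0>0$, $r_h(u)$ extends continuously to $[-1,1]^d\times[0,h_0]$, with $r_0=\lim_{h\to0}h^{-\kappa}R_h$.

The fundamental theorem of calculus gives

$$s(y,Z^T\beta)=s\big(y,\eta(x+hu)\big)-\bar J_{\beta,h}\big\{Z^T(\beta-\beta_h)-h^\kappa r_h\big\}.$$

Substituted into (2.1), this becomes the exact relation

$$A_n(\hat\beta-\beta_h)=W_n+h^\kappa B_n, \tag{6.1}$$

where

$$[A_n,\ B_n]=\big\langle Z\bar J_{\hat\beta,h}\,[Z^T,\ r_h]\big\rangle_n,\qquad W_n=\big\langle Z\,s(y,\eta(x+hu))\big\rangle_n .$$

Apply the lemma to $F_t=Z\bar J_{\beta,h'}[Z^T,\ r_{h'}]$, with index $t=(\beta,h')$ in $\{|\beta-\beta_0|\le1\}\times[0,h_0]$. This family is continuous in $t$ and is bounded by a multiple of $\Lambda_2$. We have $(\hat\beta,h)\xrightarrow{p}(\beta_0,0)$ and $\bar J_{\beta_0,0}=J(y,\eta(x))$. Therefore

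$$[A_n,\ B_n]\xrightarrow{p}g(x)\Big[D,\ \int KZ\rho\,r_0\,du\Big]. \tag{6.2}$$

**Step 3. The limit.** Since $\log a\le a-1$,

$$E[\ell(Y,\xi)-\ell(Y,\eta(z))\mid X=z]\le0, \tag{6.3}$$

with equality at $\xi=\eta(z)$. For $z$ near $x$, (C2) allows differentiation under the expectation at this maximum. This gives $E[s(Y,\eta(z))\mid X=z]=0$.

Thus $\sqrt{nh^d}\,W_n=(nh^d)^{-1/2}\sum_i\zeta_i$, where for large $n$ the vectors $\zeta_i=K(U_i)Z(U_i)s(Y_i,\eta(X_i))$ are i.i.d. with mean zero. By (C2) and (C3),

$$h^{-d}E\zeta_1\zeta_1^T=\int K^2Z\,v(x+hu)\,Z^Tg(x+hu)\,du\to g(x)V,\qquad E|\zeta_1|^{2+\delta}=O(h^d).$$

The moments of order $2+\delta$ of the normalized summands add up to $O((nh^d)^{-\delta/2})\to0$. Lyapunov's theorem gives $\sqrt{nh^d}\,W_n\xrightarrow{d}\mathcal N(0,g(x)V)$.

By (6.1) and (6.2), with probability tending to one,

$$\sqrt{nh^d}\,(\hat\beta-\beta_h-b_h)=A_n^{-1}\sqrt{nh^d}\,W_n+\sqrt{nh^{d+2\kappa}}\,\big(A_n^{-1}B_n-h^{-\kappa}b_h\big).$$

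The first term converges in distribution to $\mathcal N(0,\Sigma)$. The second is $o_p(1)$ by (C6), because $A_n^{-1}B_n$ and $h^{-\kappa}b_h$ both tend to $D^{-1}\int KZ\rho\,r_0\,du$. This proves (3.2).

The converse holds because $nh^d\to\infty$ and $\beta_h+b_h\to\beta_0$. ∎

### 6.3 Proofs of Theorem 3.1 and Proposition 3.3

*Proof of Theorem 3.1.* When $\tau$ is constant, the second components of $r_h$ and $R_h$ vanish identically. The preceding proof then gives (3.2) with $\kappa=p+1$.

By the definition of $w$, the function $f_{p+1}-z_p^Tw$ is orthogonal, with weight $K$, to every entry of $z_p$. As $q=0$, it is orthogonal to every entry of $Z$. So $\gamma=h^{p+1}(w^T,0)^T$ satisfies $\int KZ\rho\,(R_h-Z^T\gamma)\,du=0$, which says that $b_h=\gamma$. ∎

To verify (3.1), note that the formula printed in Theorem 3.1 of PSZ omits the lower entry $\rho_{11}N^{(0)}_{p+1}\theta^{(p+1)}=\rho_{11}\int Kf_{p+1}$ in the first term of (3.3). That entry multiplies the last column of $D^{-1}$. As multiplication by $D$ confirms, this column has $(-\rho_{11},\rho_{20})/(\det\rho\int K)$ in the two intercept positions and zeros elsewhere. Among the coefficients for $f$, the omission therefore affects only the intercept, and it does so by the amount (3.1).

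*Proof of Proposition 3.3.* Let $F_\beta=\ell(y,Z^T\beta)-\ell(y,\eta(x))$ and $M(\beta)=\langle F_\beta\rangle$. By (C2) and the mean value theorem, the lemma applies on $\mathcal B$, and $\nabla M=Q$. By (6.3), $M\le0$ everywhere. A zero of $M$ is thus a maximum, hence a zero of $Q$, and hence equals $\beta_0$.

A maximizer $\hat\beta$ over $\mathcal B$ satisfies $\langle F_{\hat\beta}\rangle_n\ge\langle F_{\beta_0}\rangle_n=0$, so the lemma gives $M(\hat\beta)\xrightarrow{p}0$. Continuity of $M$ and compactness of $\mathcal B$ give $\hat\beta\xrightarrow{p}\beta_0$. With probability tending to one, $\hat\beta$ is then interior to $\mathcal B$ and satisfies (2.1). ∎

Measurable maximizers exist because $L_n$ is measurable in the data and continuous in $\beta$ on the compact set $\mathcal B$ (Jennrich, 1969, Lemma 2).
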